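# Degree Thresholds for Clustering Isolated Nodes in Multiscale Networks with Nonparametric Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiscale network, many nodes have no edges and must be labelled from their covariates. If the covariate distributions overlap and have no parametric form, the labelling rule has to be learned from the edges of other nodes. We determine how many edges this takes. We consider a degree-corrected stochastic blockmodel with $m$ dense communities of degree $D\ge C\log n$ and $K$ sparse communities of degree $d\le1$. The communities have comparable sizes, the connection matrix is nonsingular within each scale, and the unknown covariate densities are smooth and linearly independent. Our results are minimax, locally in the pattern of connections between the two scales. For $m\ge2$ and almost every pattern, the oracle error on the isolated nodes is attainable if and only if
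$$d\gg\min\{n^{-1/r},(D/n)^{1/3}\},$$
where $r$ is the least integer with $\binom{m+r-1}{r}\ge K+m-1$. We also characterize the threshold for every other pattern. It is $D^{1/2}n^{-1/4}$ when two sparse communities attach to the dense ones in the same proportions. In that case, and for almost every pattern, we find the minimax rate of the excess error up to constants. A polynomial-time method based on star counts attains it.

## 1. Introduction

Network data often come with a covariate vector $x_i$ for each node, in addition to the adjacency matrix $A$. Both carry information about the communities. Their relative value depends on the node: a well-connected node can be labelled from its neighbours, whereas an isolated node has only its covariates.

Hu & Wang (2023) model this situation by a multiscale network, in which relatively dense and extremely sparse communities coexist. The expected degree in a sparse community may tend to zero, and about 30% of the nodes in their citation network are isolated. They apply spectral clustering to the network-adjusted covariates $\alpha_ix_i+\sum_jA_{ij}x_j$. Their model allows a general covariate distribution $F_k$ in community $k$. Their guarantee, however, needs the covariates of each sparse community to lie in a small ball around their mean. The covariates then separate the sparse communities without any help from the edges.

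Now let the $F_k$ be general. They may overlap, and they may have the same mean. The covariates of the isolated nodes reveal only a mixture of the $F_k$, which does not determine its components. This raises the question of the present paper. *How large must the degree of the sparse communities be before the few nodes that have edges teach us to label those that have none?*

Existing theory for networks with covariates does not cover this regime. Spectral methods use differences between covariate means (Binkiewicz et al., 2017; Abbe et al., 2022). Exact recovery thresholds are available for known or parametric covariate laws (Dreveton et al., 2023; Asadi et al., 2026). At bounded degree, weak recovery has been studied for Gaussian covariates (Deshpande et al., 2018; Gong et al., 2026).

The closest ideas come from nonparametric mixtures. Three conditionally independent measurements identify a mixture under rank conditions (Kruskal, 1977; Hall & Zhou, 2003; Allman et al., 2009). Two measurements in general determine the components only up to a linear transformation (Henry et al., 2014). Teicher (1963) and Vandermeulen & Saitenmacher (2022) count the repeated draws needed for identification. Allman et al. (2011) and Jochmans (2024) identify blockmodels from the laws of small subgraphs. Gassiat et al. (2023) bound from above the excess clustering risk in nonparametric hidden Markov models. In these works the sampling design supplies the repeated measurements. Here they are rare subgraphs of one network, and subgraphs of different shapes occur at different polynomial rates.

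Let $D$ and $d$ be the degree scales of the dense and sparse communities. Under the assumptions of Section 3.1, we show that three kinds of subgraph decide the problem:

1. a sparse node with $r$ dense neighbours, of which there are about $nd^r$;
2. two adjacent sparse nodes, one with a dense neighbour, about $nd^3/D$;
3. a path on three sparse nodes, about $nd^4/D^2$.

The integer $r$ comes from a polynomial interpolation problem for the proportions in which the sparse communities attach to the dense ones. If these proportions are distinct, the oracle error is attainable exactly when the total count of the first two kinds diverges. If two of them coincide, the count of the third kind must diverge. The lower bounds apply to all estimators that use the whole network. In the tied case, and for almost all distinct proportions, we also obtain the minimax rate. It involves two effective sample sizes, one for separating the mixture and one for learning the shapes of the densities. To our knowledge, neither the thresholds nor the rate were known.

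All statements are minimax over the densities and the degree parameters, with the attachment proportions confined to a small fixed neighbourhood. We treat two degree scales and a fixed covariate dimension, and our algorithm is not tuning-free.

## 2. Methodology

### 2.1 Notations and background

There are $n$ nodes with labels $\ell(i)$. Communities $1,\dots,K$ are sparse, with $K\ge2$, and their union is $\mathcal S$. Communities $K+1,\dots,K+m$ are dense, with $m\ge1$, and their union is $\mathcal D$. We number the dense communities in the order of their smallest members, so that their partition determines their names. The sets $\mathcal S$ and $\mathcal D$ are unknown.

We use the degree-corrected blockmodel with covariates (Karrer & Newman, 2011; Hu & Wang, 2023). All edges and covariates are independent, and
$$\operatorname{pr}(A_{ij}=1)=\theta_i\theta_jP\{\ell(i),\ell(j)\}\qquad(i<j).$$
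A node in sparse community $k$ has a covariate with density $f_k$ on $[0,1]^p$. The exceptions are at most $\epsilon n$ mis-specified sparse nodes, whose covariates have arbitrary laws on $[0,1]^p$. The covariate laws of the dense nodes are arbitrary.

The degree parameters have order $\theta_{\mathcal D}$ on $\mathcal D$ and $\theta_{\mathcal S}$ on $\mathcal S$. Put
$$D=n\theta_{\mathcal D}^2,\qquad d=n\theta_{\mathcal D}\theta_{\mathcal S},\qquad d_0=n\theta_{\mathcal S}^2=d^2/D .$$
A sparse node has on average about $d$ dense neighbours and $d_0$ sparse neighbours.

We write $\|\cdot\|$ for the Euclidean norm of an array, $\lambda_K$ for the $K$th largest singular value and $\dagger$ for the pseudoinverse. The $e_k$ are coordinate vectors, and $[K]=\{1,\dots,K\}$. For vectors $\mu_1,\dots,\mu_K$, the matrix with these columns is $\mu$. Tensors are read as vectors when convenient, and $a_n\gg b_n$ means $a_n/b_n\to\infty$.

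### 2.2 Connection profiles

The *profile* of sparse community $k$ is the probability vector
$$q_k(a)\ \propto\ P(k,K+a)\sum_{j:\ell(j)=K+a}\theta_j\qquad(a\in[m]).$$
It gives the proportions in which the community attaches to the dense communities. Fix a reference configuration $Q^*=(q_1^*,\dots,q_K^*)$ in the interior of the probability simplex. We say that $Q$ is within $\rho$ of $Q^*$ if $\max_k\|q_k-q_k^*\|\le\rho$.

**Definition 1.** The configuration $Q^*$ is *tied* if two of its profiles coincide. Otherwise, let $s$ be the least integer for which the tensors $(q_k^*)^{\otimes s}$ are linearly independent, and put
$$\mathcal L(Q)=\operatorname{span}(q_1^{\otimes s},\dots,q_K^{\otimes s}).$$
Call $Q^*$ *ambiguous* if, for every $\rho>0$, there are a configuration $Q$ within $\rho$ of $Q^*$, an index $k$ and a probability vector $q\ne q_k$ such that $\|q-q_k^*\|\le\rho$ and $q^{\otimes s}\in\mathcal L(Q)$. Set $r=s+1$ if $Q^*$ is ambiguous, and $r=s$ otherwise.

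To see the meaning of this definition, consider a sparse node with $s$ dense neighbours. Its covariate and the labels of these neighbours have a joint law close to $\sum_k\omega_kf_k(x)q_k^{\otimes s}$, for some weights $\omega_k$. This law reveals $\mathcal L(Q)$. If another power $q^{\otimes s}$ lies in that space, then $q$ can replace one of the profiles, and the same law arises from different densities.

Two conditions make $r$ easy to find. Let $\mathcal V$ be the set of probability vectors $q$ with $q^{\otimes s}\in\mathcal L(Q^*)$. Let $\partial_v(q)$ be the derivative of $q^{\otimes s}$ in direction $v$.

**Definition 2.** An untied $Q^*$ is *flexible* if some $q_k^*$ is not an isolated point of $\mathcal V$. It is *rigid* if $\partial_v(q_k^*)\notin\mathcal L(Q^*)$ for every $k$ and every $v\ne0$ whose entries sum to zero. It is *regular* if it is flexible or rigid.

**Lemma 1 (Geometry of the profiles).** *Let $Q^*$ be untied.*

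*(a) We have $1\le s\le K-1$.*

*(b) If $Q^*$ is flexible, then $r=s+1$. If it is rigid, then $r=s$, and there are $c,\rho>0$ such that*
$$\operatorname{dist}\{q^{\otimes s},\mathcal L(Q)\}\ge c\|q-q_k\| \tag{1}$$
*for all $Q$ within $\rho$ of $Q^*$ and all probability vectors $q$ with $\|q-q_k^*\|\le\rho$.*

*(c) Let $m\ge2$ and $h_j=\binom{m+j-1}{j}$. Lebesgue-almost every $Q^*$ is regular, with*
$$s=\min\{j:h_j\ge K\},\qquad r=\min\{j:h_j\ge K+m-1\}.$$

The dimension count in (c) is classical; see Gesmundo et al. (2023) for its form in algebraic geometry.

The two effective sample sizes are
$$(M,N)=\begin{cases}(nd^s+nd_0,\ \ nd^r+ndd_0),&Q^*\text{ untied},\\ (nd_0,\ \ nd_0^2),&Q^*\text{ tied}.\end{cases}\tag{2}$$

### 2.3 Clustering by star counts

Divide $[0,1]^p$ into $J$ equal cubes, where $J$ is a large constant. Let $\phi(x)\in\mathbb R^J$ indicate the cube containing $x$, and put $\mu_k=\int\phi f_k$. We also use a finer division into $B=\lceil M^{1/(2\beta+p)}\rceil^p$ equal cubes, where $\beta$ is the smoothness of the densities. Let $\kappa(x,x')$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on the finer division.

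We split the sparse nodes at random into *centres* and *leaves*. A dense node in community $K+a$ has colour $z_j=e_a$, and a leaf has colour $z_j=\phi(x_j)$. For a centre $i$, define
$$y_i^{(a)}=\sum_{j_1,\dots,j_a\in\mathcal D\ \text{distinct}}A_{ij_1}\cdots A_{ij_a}\;z_{j_1}\otimes\cdots\otimes z_{j_a}.$$
Define $\tilde y_i^{(b)}$ in the same way, with leaves in place of dense nodes. Thus $\tilde y_i^{(1)}$ is the neighbour sum of Hu & Wang (2023), applied to $\phi(x_j)$ and restricted to the leaves. We call $Z_i=\tilde y_i^{(b)}\otimes y_i^{(a)}$ a *star count* of size $n_Z=nd^ad_0^b$.

The method uses two star counts, $U$ and $W$. If $Q^*$ is tied, take $U=\tilde y^{(1)}$ and $W=\tilde y^{(2)}$. Otherwise let $U$ be whichever of $y^{(s)}$ and $\tilde y^{(1)}$ has the larger size. Let $W$ be whichever of $y^{(r)}$ and $\tilde y^{(1)}\otimes y^{(1)}$ has the larger size. Then $n_U\ge M/2$ and $n_W\ge N/2$.

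**Algorithm 1.** Clustering by star counts.

*Input:* $A$, the covariates, $K$, $m$, $\beta$, $J$, $d$, $D$, $Q^*$ and $\rho$.

1. Declare the nodes of degree at least $\log n$ dense. Cluster them by the spectral procedure in Section A.2.
2. Assign each remaining node to the centres or the leaves by a fair coin. Compute $U_i$ and $W_i$ for the centres.
3. Normalize $\sum_i\phi(x_i)\otimes W_i$ to a probability table $\hat T$; if the sum is zero, take any probability table. To within $1/n$, find the closest table of the form $\sum_{k=1}^K\hat\omega_k\hat\mu_k\otimes\hat\alpha_k$, with $\hat\omega$ and the $\hat\mu_k$ probability vectors. The form of $\hat\alpha_k$ depends on $W$.
   - If $W=y^{(s)}$, require $\hat\alpha_k=\hat q_k^{\otimes s}$ with $\hat Q$ within $\rho$ of $Q^*$.
   - Otherwise require $\hat\alpha_k=\hat\xi_k\otimes\hat\zeta_k$ for probability vectors $\hat\xi_k,\hat\zeta_k$, where $\hat\zeta_k$ carries the last tensor index.
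4. Compute
$$\hat\Gamma=\Big\{\sum_iU_i\phi(x_i)^\top\Big\}(\hat\mu^\top)^\dagger,\qquad \hat f(x)=\hat\Gamma^\dagger\sum_i\kappa(x,x_i)U_i .$$
5. Put $\hat\pi=\hat\mu^\dagger n^{-1}\sum_{i\ \text{isolated}}\phi(x_i)$. Label each sparse node by $\arg\max_k\hat\pi_k\hat f_k(x_i)$, breaking ties by the smallest index.

Step 3 is an optimization in fixed dimension, so even a grid search takes polynomial time. Star counts have been used for community models by Anandkumar et al. (2014) and Abbe et al. (2020). Step 4 adapts the weighting method of Bonhomme et al. (2017). It is important here that Steps 3 and 4 may use different stars: once the mixture is separated, smaller and more numerous stars often suffice to estimate the densities.

## 3. Theoretical guarantee

### 3.1 Model assumptions and excess error

Let $\mathcal P_\epsilon$ be the set of models in Section 2.1 that satisfy the following conditions.

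(i) Every community has at least $n/C_0$ nodes. The ratios $\theta_i/\theta_{\mathcal D}$ on $\mathcal D$ and $\theta_i/\theta_{\mathcal S}$ on $\mathcal S$ lie in $[1/C_0,C_0]$.

(ii) The entries of $P$ lie in $[1/C_0,C_0]$. Its dense and sparse diagonal blocks, $P_{\mathcal D}$ and $P_{\mathcal S}$, have smallest singular values at least $1/C_0$.

(iii) Each $f_k$ has Hölder norm of order $\beta>0$ at most $C_0$, and $\int|\sum_ka_kf_k|\ge\|a\|/C_0$ for all $a\in\mathbb R^K$.

(iv) The profiles are within $\rho$ of $Q^*$.

The quantities $K,m,p,\beta$ and $Q^*$ are fixed. We take $C_0$ to be any sufficiently large constant. We then take $\rho>0$ sufficiently small and $C_1$ sufficiently large, and assume throughout that
$$0<d\le1,\qquad C_1\log n\le D\le n .$$
Hence $d_0\to0$ and $N\le M\le2n$. Constants $c,C>0$ may depend on the fixed quantities, but not on $n,d,D$ or $\epsilon$. All bounds are for sufficiently large $n$.

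Condition (iii) permits equal means and substantial overlap, so the natural target is an oracle error. Let $\mathcal I$ be the set of isolated sparse nodes, and let $\pi_k=n^{-1}|\{i\in\mathcal I:\ell(i)=k\}|$. For labels $\hat\ell:\mathcal I\to[K]$, define
$$\mathrm{Err}_n=\frac1n\min_\sigma\big|\{i\in\mathcal I:\sigma\hat\ell(i)\ne\ell(i)\}\big|,\qquad R^*=\int\Big(\sum_k\pi_kf_k-\max_k\pi_kf_k\Big),$$
where $\sigma$ ranges over permutations of $[K]$. Without mis-specification, $R^*$ is the expected error of the best rule based on $x_i$ when all $f_k$ and $\pi_k$ are known. The minimax excess error is
$$\mathcal R_n=\inf_{\hat\ell}\sup_{\mathcal P_0}E(\mathrm{Err}_n-R^*)_+ .$$
We compare it with
$$\psi_n=\min\big\{1,\ N^{-1/2}+M^{-\beta/(2\beta+p)}\big\}.$$

### 3.2 Consistency of clustering by star counts

We first describe the population version of the star counts. Let $\mathcal F$ be generated by the coins and the covariates of the leaves. Define probability vectors
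$$\tilde q_k\ \propto\sum_{j\ \text{leaf}}\theta_jP\{k,\ell(j)\}\phi(x_j).$$

**Lemma 2 (Oracle star counts).** *Suppose that $\epsilon$ is below a small constant and that the star counts use the true $\mathcal D$ and its true labels. Then $\lambda_K(\mu)\ge c$. On an $\mathcal F$-measurable event of probability $1-O(1/n)$, also $\lambda_K(\tilde q)\ge c$, and the following holds.*

*For a star count $Z=\tilde y^{(b)}\otimes y^{(a)}$ of fixed order, put $\alpha_k=\tilde q_k^{\otimes b}\otimes q_k^{\otimes a}$. There are an $\mathcal F$-measurable number $S\asymp n_Z$ and probability vector $\omega$, with all $\omega_k\ge c$, such that conditionally on $\mathcal F$,*
$$E\Big\|\frac1S\sum_i\phi(x_i)\otimes Z_i-\sum_k\omega_k\mu_k\otimes\alpha_k\Big\|\le C(n_Z^{-1/2}+\epsilon),\tag{3}$$
$$E\int\Big\|\frac1S\sum_i\kappa(x,x_i)Z_i-\sum_k\omega_kf_k(x)\alpha_k\Big\|\,dx\le C\{(B/n_Z)^{1/2}+B^{-\beta/p}+\epsilon\}.\tag{4}$$

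**Lemma 3 (Stability of the fitted table).** *On the event of Lemma 2, let $T=\sum_k\omega_k\mu_k\otimes\alpha_k$ be the oracle table for $W$. Let $\bar T$ be any table allowed in Step 3, with first factors $\bar\mu_k$, and put $\eta=\|\bar T-T\|$. Then*
$$\min_\sigma\max_k\|\bar\mu_{\sigma(k)}-\mu_k\|$$
*tends to zero with $\eta$, uniformly over the model class. It is at most $C\eta$ if $Q^*$ is tied or regular.*

**Theorem 1 (Upper bound).** *Under (i)–(iv), Algorithm 1 labels every dense node correctly with probability $1-O(1/n)$. For every $Q^*$, if $N\to\infty$ and $\epsilon\to0$, then*
$$\sup_{\mathcal P_\epsilon}E(\mathrm{Err}_n-R^*)_+\to0 .$$
*If $Q^*$ is tied or regular, this supremum is at most $C(\psi_n+\epsilon)$.*

**Remark 1.** The algorithm never uses the covariates of the dense nodes, so all of them may be mis-specified. If $d\to0$, only a vanishing fraction of the sparse nodes have an edge. When also $N\to\infty$ and $\epsilon\to0$, the error on the whole network is therefore at most $R^*+o_p(1)$.

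**Remark 2.** Apart from its tie status and the integers $s$ and $r$, the reference $Q^*$ enters only through the constraint in Step 3 for $W=y^{(s)}$. This constraint can be dropped if $Q^*$ is rigid and $\mathcal V$ contains only the $K$ profiles; see Section A.4. By Theorem 2.2 of Gesmundo et al. (2023), the forms of degree $s$ through $K$ general points have no further common zero when $h_s\ge K+m$. For almost every $Q^*$, the constraint is thus needed at most when $h_s=K+m-1$.

### 3.3 Statistical lower bound

**Theorem 2 (Lower bound).** *For every $Q^*$, the risk $\mathcal R_n$ is bounded away from zero along any sequence on which $N$ is bounded. If $Q^*$ is tied or regular, then $\mathcal R_n\ge c\psi_n$. Both statements hold even if the estimator knows $\mathcal D$, all dense labels and all $\theta_i$.*

Combining Theorems 1 and 2 with (2) gives the main result.

**Theorem 3 (Threshold and minimax rate).** *Under the assumptions of Section 3.1, for every $Q^*$, we have $\mathcal R_n\to0$ if and only if*
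$$d\gg\begin{cases}\min\{n^{-1/r},(D/n)^{1/3}\},&Q^*\text{ untied},\\ D^{1/2}n^{-1/4},&Q^*\text{ tied}.\end{cases}$$
*If $Q^*$ is tied or regular, and in particular for almost every $Q^*$, then $\mathcal R_n\asymp\psi_n$.*

**Remark 3.** Below the threshold, the conclusion is that a fixed excess over the oracle error is unavoidable in the worst case. It does not say that every method is as poor as guessing. For the null set of untied configurations that are not regular, we determine the threshold but not the rate.

## 4. Examples

**Linearly independent profiles.** Here $s=1$. The set $\mathcal V$ contains the segments joining the profiles, so $Q^*$ is flexible and $r=2$. Theorem 3 gives
$$\mathcal R_n\asymp\min\big\{1,\ (nd^2)^{-1/2}+(nd)^{-\beta/(2\beta+p)}\big\}.$$
The oracle error is attainable exactly when the number of edges meeting the sparse communities is of larger order than $n^{1/2}$. For $n^{-1/2}\ll d\ll n^{-p/(2\beta+2p)}$, the first term dominates. In that range, the finite-dimensional task of separating the mixture is harder than estimating the densities.

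**Two dense communities.** Let $m=2$ and let the profiles be distinct. Since $h_j=j+1$, we have $s=K-1$, and $\mathcal L(Q^*)$ contains every symmetric tensor of that order. Hence $Q^*$ is flexible, $r=K$, and the threshold is $\min\{n^{-1/K},(D/n)^{1/3}\}$. For $K\ge4$, the relevant subgraph changes at $D=n^{1-3/K}$. Edges between sparse nodes set the threshold below this value, and $K$-stars set it above.

**Three dense communities.** For $m=3$ and almost every configuration, Lemma 1 gives the following values.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $s$ | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 3 |
| $r$ | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 4 | 4 |

Four sparse communities have the same threshold, $n^{-1/2}$, as two. A fifth raises it to $n^{-1/3}$.

**Constant between-community intensity.** If all off-diagonal entries of $P$ are equal, as in the simulations of Hu & Wang (2023), the profiles are tied. They are also tied whenever $m=1$. The condition is then $nd_0\gg n^{1/2}$: the number of edges *within* $\mathcal S$ must be of larger order than $n^{1/2}$. If $D\ge n^{1/2}$, no $d\le1$ suffices.

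## Supplementary material: proofs

### A.1 Proof of Lemma 1

(a) The zeroth powers all equal one and $K\ge2$, so $s\ge1$. Distinct probability vectors are not proportional. For each $k$, some product of $K-1$ linear forms therefore vanishes at every profile except $q_k^*$. Thus the powers of order $K-1$ are independent.

(b) In the flexible case, take $Q=Q^*$ in Definition 1. In the rigid case, $\operatorname{dist}\{\partial_v(q_k),\mathcal L(Q)\}\ge c\|v\|$ at $Q=Q^*$ for all $v$ with zero sum. The powers remain independent near $Q^*$, so by continuity the inequality persists there with a smaller $c$. For $v=q-q_k$,
$$q^{\otimes s}=q_k^{\otimes s}+\partial_v(q_k)+O(\|v\|^2),\qquad\|v\|\le2\rho .$$
This gives (1) for small $\rho$, and (1) excludes ambiguity.

(c) The powers $q^{\otimes j}$ span the space of symmetric tensors, which has dimension $h_j$. The $q$ whose power lies in a given proper subspace are zeros of a nonzero polynomial, so they form a null set. Adding profiles one at a time and using Fubini's theorem gives the formula for $s$.

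Let $\mathcal T_k$ be the space of the $\partial_v(q_k^*)$ with $v$ of zero sum. Summing over all tensor indices but one sends $\partial_v(q_k^*)$ to $v$ and $(q_k^*)^{\otimes s}$ to $q_k^*$. Hence $\mathcal T_k$ and $(q_k^*)^{\otimes s}$ span a space of dimension $m$. Adding the other $K-1$ powers as before, we obtain almost everywhere
$$\dim\{\mathcal T_k+\mathcal L(Q^*)\}=\min(h_s,K+m-1)\qquad(k\in[K]).$$

If $h_s\ge K+m-1$, the sums are direct and $Q^*$ is rigid. Otherwise, the map $q\mapsto q^{\otimes s}$ modulo $\mathcal L(Q^*)$ has a surjective derivative at $q_k^*$, onto a space of dimension $h_s-K<m-1$. Its zero set is locally a manifold of positive dimension, so $Q^*$ is flexible. Finally, $h_{s+1}-h_s=\binom{m+s-1}{s+1}\ge m-1$, which gives the formula for $r$. ∎

### A.2 Recovery of the dense communities

Exact recovery at this density is known; see Su et al. (2020). For completeness we give a short version of the splitting argument of McSherry (2001). All events in this subsection have probability $1-O(1/n)$.

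Sparse nodes have bounded expected degree, and dense nodes have expected degree at least $cD$. By Chernoff's inequality, the threshold $\log n$ recovers $\mathcal D$.

Split $\mathcal D$ at random into four parts, each of which then contains at least $cn$ nodes of every dense community. Fix two parts $V,V'$ and put $\delta=(\log n/D)^{1/2}$. The matrix $EA_{VV'}$ has rank $m$, and its nonzero singular values have order $D$. The rows of its right singular matrix $\Xi$ have norm at most $Cn^{-1/2}$.

The matrix Bernstein inequality bounds the operator norm of $A_{VV'}-EA_{VV'}$ by $C\delta D$. By the $\sin\Theta$ theorem, the empirical right singular matrix satisfies $\|\hat\Xi-\Xi O\|\le C\delta$ for an orthogonal $O$. Project each row of $\hat\Xi$ onto the ball of radius $Cn^{-1/2}$; this preserves the bound.

For a dense node $i\notin V\cup V'$, the vector $A_{V'i}$ is independent of $\hat\Xi$. Bernstein's inequality gives, for all such $i$,
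$$\hat\Xi^\top A_{V'i}=O^\top\Xi^\top EA_{V'i}+O(\delta Dn^{-1/2}).$$
By (i) and (ii), the main term has norm of order $Dn^{-1/2}$. Its direction depends only on $\ell(i)$, and different communities have directions at distance at least $c$. For large $C_1$, thresholding the distance between the normalized vectors therefore decides whether two such nodes share a community. Every pair of nodes lies outside some two parts, so the partition is recovered.

### A.3 Proof of Lemma 2

The histogram of $f_k$ on the $J$ cubes is within $CJ^{-\min(\beta,1)/p}$ of $f_k$ in $L_1$. For large fixed $J$, condition (iii) gives $\|\mu a\|_1\ge\|a\|/(2C_0)$. Hence $\lambda_K(\mu)\ge c$.

By Hoeffding's inequality, two facts hold with probability $1-O(1/n)$. First, every sparse community has at least $cn$ centres and $cn$ leaves. Second, the $\theta$-weighted average $\tilde\mu_l$ of $\phi(x_j)$ over the leaves of community $l$ is within $o(1)+C\epsilon$ of $\mu_l$. Now $\tilde q=\tilde\mu\Lambda_1P_{\mathcal S}\Lambda_2$, where $\Lambda_1,\Lambda_2$ are diagonal with entries of order one. Thus $\lambda_K(\tilde q)\ge c$.

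Condition on $\mathcal F$. The pairs $(x_i,Z_i)$ are independent over centres, and $x_i$ is independent of $Z_i$. Let $\gamma_i\asymp d$ and $\tilde\gamma_i\asymp d_0$ be the expected numbers of dense and leaf neighbours of $i$. In the expansion of $\gamma_i^a\tilde\gamma_i^b$, tuples with a repeated node contribute a fraction $O(1/n)$. Therefore
$$EZ_i=\gamma_i^a\tilde\gamma_i^b\{\alpha_{\ell(i)}+O(1/n)\}.$$

If $X$ is a sum of independent Bernoulli variables with mean $\gamma\le C$, its falling factorials satisfy $E(X)_j\le\gamma^j$. The square $(X)_a^2$ is a fixed nonnegative combination of the $(X)_j$ with $a\le j\le2a$. Hence $E(X)_a^2\le C\gamma^a$. The entries of $Z_i$ are nonnegative, and their sum is a product of two independent falling factorials. It follows that
$$E\|Z_i\|^2\le Cd^ad_0^b .$$

Put $S=\sum_i\gamma_i^a\tilde\gamma_i^b$, and let $\omega_k$ be the share of community $k$ in this sum. The average in (3) has total variance at most $C/n_Z$ and bias at most $C(\epsilon+1/n)$. This proves (3).

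For (4), use $\int\kappa(x,x')^2dx\le CB$ and $\int|\kappa(x,x')|dx\le C$. The first bounds the integrated variance by $CB/n_Z$. The second bounds the effect of mis-specified nodes and repeated tuples by $C(\epsilon+1/n)$. The projection of $f_k$ has error at most $CB^{-\beta/p}$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Proof of Lemma 3

All factors are bounded, so we may assume that $\eta$ is small. We use the fact that matrices of equal rank, with nonzero singular values at least $c$, satisfy $\|X^\dagger-Y^\dagger\|\le C\|X-Y\|$ (Wedin, 1973).

*Case 1: $W\ne y^{(s)}$.* This is a perturbed form of Jennrich's argument (Harshman, 1970). We have $\alpha_k=\xi_k\otimes\zeta_k$, where $(\xi_k,\zeta_k)$ is $(q_k^{\otimes s},q_k)$, $(\tilde q_k,q_k)$ or $(\tilde q_k,\tilde q_k)$. In each case $\lambda_K(\xi)\ge c$, and $\|\zeta_k-\zeta_l\|\ge c$ for $k\ne l$.

Let $T_j$ be the slices of $T$ along the last index. Their sum $T_+=\mu\operatorname{diag}(\omega)\xi^\top$ has $\lambda_K(T_+)\ge c$. The corresponding matrix $\bar T_+$ has rank at most $K$ and is within $C\eta$ of $T_+$. Hence it, and each of its three bounded factors, has $K$th singular value at least $c$. Direct multiplication gives
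$$T_jT_+^\dagger=\mu\operatorname{diag}\{\zeta_1(j),\dots,\zeta_K(j)\}\mu^\dagger ,$$
and the same identity holds with bars. The two matrices differ by $O(\eta)$. Applying them to $\bar\mu_k$, with $z=\mu^\dagger\bar\mu_k$, gives
$$\mu\operatorname{diag}\{\zeta_1(j),\dots,\zeta_K(j)\}z=\bar\zeta_k(j)\bar\mu_k+O(\eta).$$

Summing over $j$ yields $\bar\mu_k=\mu z+O(\eta)$. Multiplying instead by $\mu^\dagger$ yields $|z_l|\,\|\zeta_l-\bar\zeta_k\|\le C\eta$ for every $l$. Since the $\zeta_l$ are separated, all entries of $z$ but at most one are $O(\eta)$. Thus $\bar\mu_k=z_l\mu_l+O(\eta)$ for some $l$, and summing entries gives $z_l=1+O(\eta)$. Different $k$ give different $l$, because $\lambda_K(\bar\mu)\ge c$.

*Case 2: $W=y^{(s)}$.* Here $r=s$, so $Q^*$ is not ambiguous. View $T$ as the matrix $\mu\operatorname{diag}(\omega)\alpha^\top$, whose row space is $\mathcal L(Q)$. As in Case 1, the factors of $\bar T$ have $K$th singular value at least $c$. Since $\bar\alpha^\top=\{\bar\mu\operatorname{diag}(\bar\omega)\}^\dagger\bar T$,
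$$\operatorname{dist}\{\bar q_k^{\otimes s},\mathcal L(Q)\}\le C\eta .\tag{5}$$

If $Q^*$ is rigid, (1) gives $\|\bar q_k-q_k\|\le C\eta$. In general, for small $\rho$, the left side of (5) is continuous on the compact set of permitted $(Q,\bar q_k)$ and vanishes only where $\bar q_k=q_k$. Hence $\|\bar q_k-q_k\|\to0$ uniformly as $\eta\to0$. Finally,
$$\bar\mu\operatorname{diag}(\bar\omega)=\bar T(\bar\alpha^\top)^\dagger=\mu\operatorname{diag}(\omega)+O\big(\eta+\max_k\|\bar q_k-q_k\|\big).$$
Dividing each column by its sum proves the lemma. ∎

For Remark 2, note that neither (5) nor $\lambda_K(\bar\alpha)\ge c$ used the constraint on $\bar Q$. Suppose $\mathcal V$ contains only the profiles. For small $\rho$ and $\eta$, compactness and (5) put each $\bar q_k$ in a prescribed small neighbourhood of some $q_l^*$. The singular value bound makes these $l$ distinct. After relabelling, (1) applies as before.

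### A.5 Proof of Theorem 1

By Section A.2, we may run Steps 2–5 with the true dense labels, at a cost of $O(1/n)$. At the same cost we restrict to the event of Lemma 2. We may assume that $N\ge1$ and that $\epsilon$ is small, since otherwise the bound is trivial.

Normalizing a nonnegative table at most doubles its $\ell_1$ distance from a probability table. Thus (3) gives $E\|\hat T-T\|\le C(N^{-1/2}+\epsilon)$. The table $T$ is allowed in Step 3, so the fitted table is within $2\|\hat T-T\|+1/n$ of $T$. Relabel its components by the best permutation; Steps 4 and 5 are equivariant under this, apart from the order in which ties are broken. If $Q^*$ is tied or regular, Lemma 3 gives
$$E\|\hat\mu-\mu\|\le C(N^{-1/2}+\epsilon).\tag{6}$$
For any other $Q^*$, the left side tends to zero uniformly when $N\to\infty$ and $\epsilon\to0$.

Apply Lemma 2 to $U$, and put $\Gamma=\alpha\operatorname{diag}(\omega)$. Here $\alpha_k$ is $q_k^{\otimes s}$ or $\tilde q_k$, so $\lambda_K(\Gamma)\ge c$. With $f=(f_1,\dots,f_K)^\top$, define
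$$\begin{aligned}\delta={}&\|\hat\mu-\mu\|+\Big\|\frac1S\sum_iU_i\phi(x_i)^\top-\Gamma\mu^\top\Big\|\\&+\int\Big\|\frac1S\sum_i\kappa(x,x_i)U_i-\Gamma f(x)\Big\|dx+\Big\|\frac1n\sum_{i\in\mathcal I}\phi(x_i)-\mu\pi\Big\| .\end{aligned}$$
The last term has mean at most $C(n^{-1/2}+\epsilon)$, as is seen by conditioning on $A$. By (3), (4) and the choice of $B$,
$$E\delta\le E\|\hat\mu-\mu\|+C\{M^{-\beta/(2\beta+p)}+\epsilon\}.\tag{7}$$

If $\delta$ is below a small constant, then $\hat\Gamma/S=\Gamma+O(\delta)$ and $\hat\pi=\pi+O(\delta)$. Consequently $\sum_k\int|\hat\pi_k\hat f_k-\pi_kf_k|\le C\delta$. For a rule $g:[0,1]^p\to[K]$, let
$$R(g)=\sum_k\pi_k\int_{\{g\ne k\}}f_k .$$
The rule $\hat g$ of Step 5 satisfies
$$R(\hat g)-R^*\le\sum_k\int|\hat\pi_k\hat f_k-\pi_kf_k| .$$
Since $R(\hat g)\le1$, we obtain $R(\hat g)-R^*\le C\delta$ for every value of $\delta$.

It remains to account for applying $\hat g$ to the data from which it was estimated. Each set $\{\hat g=k\}$ is an intersection of $K-1$ sets of the form $\{u>0\}$ or $\{u\ge0\}$, where $u$ lies in a fixed function space of dimension $O(B)$. Such intersections have Vapnik–Chervonenkis dimension $O(B)$. Given $A$, the correctly specified isolated nodes of each community have independent and identically distributed covariates. The Vapnik–Chervonenkis inequality in its chaining form (Devroye & Lugosi, 2001, Chs. 3–4) therefore gives
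$$E\Big|\frac1n\sum_{i\in\mathcal I}1\{\hat g(x_i)\ne\ell(i)\}-R(\hat g)\Big|\le C\{(B/n)^{1/2}+\epsilon\}.$$
Since $M\le2n$, this bound together with (6) and (7) proves the theorem. ∎

### A.6 Proof of Theorem 2

We replace the sparse part of the network by a forest with independent components. We then construct hypotheses under which all frequent components have exactly the same law.

**Step 1: the hypotheses.** Give each dense community $n_0=\lfloor n/(2m)\rfloor$ known nodes with uniform covariates. Take $P_{\mathcal D}=(I+\mathbf 1\mathbf 1^\top)/2$. Let $\theta_i=\theta_{\mathcal D}$ on $\mathcal D$ and $\theta_i=\theta_{\mathcal S}$ on $\mathcal S$. Put $P(k,K+a)=q_k(a)$, so that the profiles are the $q_k$.

Draw the sparse labels independently with probabilities $w_k$, and write $\nu_k=w_kf_k$. A hypothesis is a triple $H=(\nu,Q,P_{\mathcal S})$ satisfying
$$P_{\mathcal S}w=\mathbf 1,\qquad w=\int\nu .\tag{8}$$

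Choose smooth functions $\chi_1,\dots,\chi_K$ with disjoint supports, zero integrals and $|\chi_k|\le1/2$. Require that $\chi_k=1/2$ on a cube $\Omega_k$, and that all of them vanish on a cube $\Omega_0$. Put
$$\nu_k^*=(1+\chi_k)/K,\qquad P^*=(KI+\mathbf 1\mathbf 1^\top)/2 .$$
These satisfy (8), and the $\nu_k^*$ are linearly independent.

Every hypothesis below is a small perturbation of $(\nu^*,Q^*,P^*)$, with bounded Hölder norms and with $\sum_k\nu_k=\sum_k\nu_k^*$. Conditions (ii)–(iv) therefore hold, and the random labels satisfy (i) with probability $1-o(1)$. All $o(1)$ and $O_p$ terms below are uniform over these hypotheses.

**Step 2: an ideal model.** Put $\lambda=d_0/n$. Let $G$ be an Erdős–Rényi graph on $\mathcal S$ with edge probability $\lambda$, conditioned to be a forest. Independently, give each sparse node a Poisson number $\Delta_i$ of dense neighbours, with mean $n_0d/n$. We call $(G,\Delta)$ the skeleton. Its law does not depend on $H$.

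Given the skeleton, draw the labels from
$$\prod_iw_{\ell(i)}\prod_{ij\in G}P_{\mathcal S}\{\ell(i),\ell(j)\}.$$
By (8), this is a Markov chain on each tree, with root law $w$ and transition probabilities $P_{\mathcal S}(k,l)w_l$. Then draw $x_i$ from $f_{\ell(i)}$, and draw the labels of the $\Delta_i$ dense neighbours independently from $q_{\ell(i)}$. Local versions of this tree approximation are standard (Mossel et al., 2015). We need it for the whole sparse graph.

We claim that the true and ideal joint laws of the sparse labels, the graph on $\mathcal S$, the covariates and the dense-neighbour counts are at total variation distance $o(1)$. In both the true model and the unconditioned Erdős–Rényi model, the expected number of cycles is at most $\sum_{j\ge3}(Cd_0)^j=o(1)$. On forests, the logarithm of the ratio of the ideal to the true probability of $(\ell,G)$ is
$$o(1)+\lambda\sum_{i<j}\big[P_{\mathcal S}\{\ell(i),\ell(j)\}-1\big]+O(\lambda|G|+n^2\lambda^2),$$
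where $|G|$ is the number of edges. Under the true law, (8) makes the summands centred and uncorrelated, so the middle term is $O_p(d_0)$. The last term is $O_p(d_0^2)$. The ratio tends to one in probability, which proves the claim for $(\ell,G)$.

Given $(\ell,G)$, the covariates have the same law in both models. The counts of neighbours in the dense communities are independent binomial variables in one model and independent Poisson variables in the other. Kontoyiannis et al. (2005) prove that
$$\mathrm{KL}\{\mathrm{Bin}(n_0,u),\mathrm{Poi}(n_0u)\}\le u^2/(1-u).$$
There are at most $mn$ counts, each with $u\le1/n$, so the total divergence is $O(1/n)$. This proves the claim.

Given the counts, the remaining data can be simulated without knowing $H$ or the sparse labels. It therefore suffices to prove, for randomized estimators in the ideal model, a lower bound on $\mathrm{Err}_n-R^*$ that holds with probability bounded away from zero. Such a bound transfers to the true model, and then by averaging to some fixed label vector satisfying (i).

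**Step 3: the information in each component.** Suppose that two hypotheses differ by at most $Ct$ in every entry, using the supremum norm for $\nu$. Call a component of the skeleton *matched* if its observations have the same conditional law under both hypotheses. Components are conditionally independent, and matched components contribute no divergence.

For an unmatched component, reveal its labels, which can only increase the divergence. The root, each transition, each covariate and each dense neighbour has a likelihood ratio $1+O(t)$, and hence contributes $O(t^2)$. By the chain rule, the laws of the observations satisfy
$$\mathrm{KL}\le Ct^2\,E\sum_{i\ \text{in unmatched components}}(1+\Delta_i).\tag{9}$$
The possible contributions to this expectation are as follows.

| Components of $G$ | Contribution |
|---|---|
| Single nodes with $\Delta_i\ge j$, for fixed $j\ge1$ | $O(nd^j)$ |
| All components with at least two nodes | $O(nd_0)$ |
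| Pairs with at least one dense neighbour | $O(ndd_0)$ |
| Components with at least three nodes | $O(nd_0^2)$ |

The first line is a Poisson tail bound. The next two follow by counting edges. The last holds because every node in such a component lies on a path with two edges. Conditioning on a forest changes these bounds by a factor $1+o(1)$.

We will use two formulas. A single node with $j$ dense neighbours has observation density
$$\sum_k\nu_k(x)q_k^{\otimes j}.\tag{10}$$
A pair whose lists of dense-neighbour labels are $a$ and $a'$ has density
$$\nu(x)^\top\Lambda_aP_{\mathcal S}\Lambda_{a'}\nu(x'),\tag{11}$$
where $\Lambda_a$ is diagonal with $k$th entry $\prod_jq_k(a_j)$.

**Step 4: from clustering to testing.** Put $\eta_k^H=\nu_k/\sum_l\nu_l$. For $g:\mathcal I\to[K]$, define
$$L_H(g)=\frac1n\sum_{i\in\mathcal I}\big\{\max_k\eta_k^H(x_i)-\eta^H_{g(i)}(x_i)\big\}.$$
In the ideal model, given the skeleton, the pairs $\{\ell(i),x_i\}$ for $i\in\mathcal I$ are independent with law $\nu$. Given all observations, their labels are independent with probabilities $\eta^H(x_i)$. Also $\pi=(|\mathcal I|/n)w+O_p(n^{-1/2})$. Applying Chebyshev's inequality for each permutation, and to $\sum_{i\in\mathcal I}\max_k\eta_k^H(x_i)$, gives
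$$\mathrm{Err}_n-R^*=\min_\sigma L_H(\sigma\hat\ell)+O_p(n^{-1/2}).\tag{12}$$

With probability $1-o(1)$, each of $\Omega_0,\dots,\Omega_K$ contains the covariates of at least $cn$ isolated nodes. Suppose that a family of hypotheses also satisfies, with probability $1-o(1)$,
$$L_H(g)+L_{H'}(g)\ge ct\quad\text{for all }g\text{ and all }H\ne H',\tag{13}$$
where $t\le1$.

The same bound then holds for $L_H(\sigma g)+L_{H'}(\sigma'g)$ with any two permutations. For $\sigma=\sigma'$ it is (13). Otherwise choose $k$ with $\sigma^{-1}(k)\ne\sigma'^{-1}(k)$. No node receives label $k$ from both $\sigma g$ and $\sigma'g$. On $\Omega_k$, label $k$ is best by a constant margin under every hypothesis, so the sum is at least $c$.

Consider the test that selects the $H$ minimizing $\min_\sigma L_H(\sigma\hat\ell)$. On the events above, it errs only if this quantity is at least $ct/2$ for the true $H$. By (12), we conclude that $\mathcal R_n\ge c't$ whenever three conditions hold: the separation (13), $tn^{1/2}\to\infty$, and a maximal error probability bounded away from zero for every test.

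**Step 5: the term in $M$.** If $Q^*$ is untied, the minimality of $s$ gives a unit vector $v$ with $\sum_kv_k(q_k^*)^{\otimes(s-1)}=0$. Summing over tensor indices gives the same identity at all lower orders, and in particular $\sum_kv_k=0$. If $Q^*$ is tied, say $q_1^*=q_2^*$, take $v=(e_1-e_2)/\sqrt2$. The identity then holds at every order.

Divide $\Omega_0$ into $B'\asymp\max(1,M)^{p/(2\beta+p)}$ equal cubes, with $B'\ge32$. Place in each cube a rescaled copy $\varphi_b$ of a fixed nonzero smooth bump with zero integral. For $\tau\in\{-1,1\}^{B'}$, take $Q=Q^*$, $P_{\mathcal S}=P^*$ and
$$\nu^\tau=\nu^*+tv\sum_b\tau_b\varphi_b,\qquad t=c_1(B')^{-\beta/p},$$
with $c_1$ small. The Hölder norms are bounded, and (8) holds. By the Varshamov–Gilbert bound, we can keep at least $2^{B'/8}$ sign vectors at pairwise Hamming distance at least $B'/8$ (Tsybakov, 2009, Ch. 2).

By (10), single nodes with $\Delta_i<s$ are matched. In the tied case all single nodes are matched. Hence (9) bounds every pairwise divergence by $Ct^2M\le Cc_1^2B'$. For small $c_1$, Fano's inequality gives a testing error of at least $1/2$.

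An isolated node in a cube where $\tau_b\ne\tau'_b$ contributes
$$n^{-1}t\,|\varphi_b(x_i)|\,(\max_kv_k-\min_kv_k)$$
to the left side of (13), whichever label it receives. Since $B'\le Cn^{p/(2\beta+p)}$, Chernoff's inequality gives $\sum_{i\in\mathcal I}|\varphi_b(x_i)|\ge cn/B'$ for all $b$, with probability $1-o(1)$. Thus (13) holds. Moreover $tn^{1/2}\to\infty$, because $M\le2n$ and $\beta/(2\beta+p)<1/2$. For every $Q^*$ we obtain
$$\mathcal R_n\ge c\min\{1,M^{-\beta/(2\beta+p)}\}.\tag{14}$$

**Step 6: the term in $N$.** After renumbering the sparse communities, we seek a configuration $Q$, a probability vector $q$ and a small vector $u\ne0$ such that
$$\sum_ku_kq_k^{\otimes j}=q^{\otimes j}-q_1^{\otimes j}\tag{15}$$
for all $j<r$, or for all $j$ in the tied case. The identity at one order implies it at lower orders. In particular $\sum_ku_k=0$. There are three cases.

- If $Q^*$ is tied or not ambiguous, take $Q=Q^*$, $q=q_1^*$ and $u=tv$, with $v$ from Step 5. Every small $t>0$ is available.
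- If $Q^*$ is flexible, take $Q=Q^*$ with $q_1^*$ not isolated in $\mathcal V$. The distances from $q_1^*$ to points of $\mathcal V$ form a semialgebraic subset of the line that accumulates at zero. This set contains an interval $(0,t_0)$. For each small $t$, choose $q\in\mathcal V$ at distance $t$, and define $u$ by (15) with $j=s$. Independence of the powers gives $\|u\|\asymp t$.
- If $Q^*$ is ambiguous but not flexible, fix $Q$ and $q$ from Definition 1, sufficiently close to $Q^*$ and $q_1^*$. Define $u$ by (15) with $j=s$. Then $t=\|u\|$ is a small positive constant.

In each case $\|u\|\asymp t$ and $\|q-q_1\|\le Ct$. Put
$$V_0=I-\tfrac12ue_1^\top,\qquad V_1=(I+ue_1^\top)V_0 .$$
For $h=0,1$, define the hypothesis $H_h$ by
$$\nu^{(h)}=V_h\nu^*,\qquad P^{(h)}_{\mathcal S}=V_h^{-\top}P^*V_h^{-1}.$$
The profiles are $(q,q_2,\dots,q_K)$ under $H_0$ and $(q_1,\dots,q_K)$ under $H_1$. Since $\mathbf 1^\top V_h=\mathbf 1^\top$, the sum of the $\nu_k$ is unchanged, and $P_{\mathcal S}^{(h)}w^{(h)}=V_h^{-\top}\mathbf 1=\mathbf 1$. Thus (8) holds.

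We have $\nu_k^{(1)}=\nu_k^{(0)}+u_k\nu_1^{(0)}$. By (15),
$$\sum_k\nu_k^{(1)}q_k^{\otimes j}=\nu_1^{(0)}q^{\otimes j}+\sum_{k\ge2}\nu_k^{(0)}q_k^{\otimes j},$$
so single nodes with $\Delta_i<r$ are matched. Pairs without dense neighbours are also matched, since (11) equals $\nu^*(x)^\top P^*\nu^*(x')$ under both hypotheses.

In the tied case, all single nodes are matched. The matrices $V_h$ then mix only the first two coordinates, on which each $\Lambda_a$ is constant. They commute with $\Lambda_a$, so (11) shows that all pairs are matched as well. Using $d_0\le d$, we obtain from (9), in every case,
$$\mathrm{KL}\le Ct^2N .$$
Every test therefore has maximal error probability at least $\tfrac14\exp(-Ct^2N)$ (Tsybakov, 2009, Theorem 2.2).

On $\Omega_0$, the posterior probabilities are
$$\eta_k^{H_0}=\frac{1-u_k/2}{K},\qquad\eta_k^{H_1}=\frac{1+u_k(1-u_1)/2}{K}.$$
The two hypotheses rank the communities in opposite orders. For $|u_1|\le1/2$, any label has combined loss at least $(\max_ku_k-\min_ku_k)/(4K)\ge ct$. This proves (13).

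If $N$ is bounded, take $t$ constant. Step 4 then proves the first assertion for every $Q^*$.

If $Q^*$ is tied or regular, take $t=c_1\min(1,N^{-1/2})$ with $c_1$ small. We need this choice only when $\min(1,N^{-1/2})$ exceeds the minimum in (14). In that case $t\ge cn^{-\beta/(2\beta+p)}$, so $tn^{1/2}\to\infty$, and Step 4 gives $\mathcal R_n\ge c\min(1,N^{-1/2})$. Together with (14), this proves $\mathcal R_n\ge c\psi_n$. ∎
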